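# Leave-One-Out Likelihood Ratios and a Universal Threshold for Classifier-Based Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classifier gain of Londschien (2019) is built to resemble a log-likelihood ratio. We ask whether it also has the tail of one. For every local averaging classifier it does, up to a universal factor. The reason is a new inequality: if leave-one-out predictions are additive in the other observations, the twelfth root of their likelihood ratio has expectation at most one. For single trees and univariate nearest neighbors we obtain the optimal exponent, which is one half. This gives a BIC-type threshold that does not depend on the distribution, the dimension or the amount of smoothing, and an oracle inequality for multiple change points.

# 1 Introduction

A change point method has to find candidate splits of a sequence and decide which of them to keep. In parametric models the second task is well understood. One compares the increase in log-likelihood with a threshold of order $\log n$ times the number of new parameters (Yao, 1988; Zhang and Siegmund, 2007). Non-parametric methods more often rely on permutation distributions (Matteson and James, 2014; Chen and Zhang, 2015).

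Londschien (2019) replaces the parametric likelihood by the leave-one-out or out-of-bag predictions of a classifier trained to tell the segments apart. No threshold is available for the resulting gain. Both that thesis and Londschien et al. (2023) point this out, and they use an approximate permutation test for forests. Hore and Ramdas (2026) calibrate arbitrary scores exactly, with a permutation test for each candidate segmentation. Qian et al. (2024) prove consistency for cross-fitted losses when the fitted models are accurate on nearly homogeneous segments.

The obstacle to a threshold is that every observation is used both to predict and to be predicted. A product of predictive likelihood ratios has expectation at most one if the predictions use only a separate sample or the past (Dawid, 1984; Wasserman et al., 2020). The leave-one-out product, which appears in Geisser and Eddy (1979), can have infinite expectation.

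The best general substitute we know follows from Finner (1992). If each variable enters at most $D$ factors, the $D$-th root of the product has expectation at most one. Here $D\geqslant k+1$ for $k$-nearest neighbors, and $D=n$ for a Gaussian kernel. Concentration bounds for leave-one-out losses, such as those of Celisse and Mary-Huard (2018) and Avelin and Viitasaari (2022), involve the number of neighbors, the dimension or stability constants. Closest to our question, Liang and Veeravalli (2023) monitor a leave-one-out density ratio. Their false alarm bound assumes a moment condition on this ratio, which they examine by simulation.

## 1.1 Our Contribution

We show that $D$ can be replaced by an absolute constant. After recalling the gain in Section 2, we prove that $12$ suffices for all additive predictions (Theorem 1). For single trees and univariate nearest neighbors, the optimal constant is $2$ (Theorem 2).

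Section 3.2 derives a finite-sample threshold for the gain. Section 3.3 gives an oracle inequality for the penalized multiple change point estimator of Londschien (2019), in which the accuracy of the classifier matters only at the true segmentation. Section 4 shows by examples which assumptions are needed. Proofs are in the Appendix.

# 2 Likelihood Ratios for Change Point Detection

Let $X_1,\dots,X_n$, $n\geqslant 2$, be independent random elements of a measurable space, with densities $f_1,\dots,f_n$ relative to a common measure. A segmentation $\alpha=\{0=\alpha_0<\dots<\alpha_K=n\}$ has $q(\alpha):=K-1$ change points. It assigns the label $y_i:=k$ to each $i\in(\alpha_{k-1},\alpha_k]$, and its class proportions are $\pi_k:=(\alpha_k-\alpha_{k-1})/n$. The true segmentation $\alpha^0$ consists of $0$, $n$ and all $i$ for which $X_i$ and $X_{i+1}$ have different laws. Write $q^0:=q(\alpha^0)$.

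## 2.1 The Parametric Case

Suppose that the $X_i$ are Gaussian in $\mathbb R^p$ with known covariance and constant mean. Fitting separate means on the two sides of a fixed split increases the log-likelihood by a $\chi^2_p/2$ variable. The threshold must therefore grow with the size of the model. A flexible classifier has many effective parameters, so one might expect it to need a large threshold as well.

## 2.2 The Non-parametric Case

A *local averaging classifier* computes weights $w_{ij}\geqslant0$ from the observations, with $w_{ii}=0$ and $\sum_jw_{ij}\leqslant1$. Its leave-one-out prediction for observation $i$ is

$$\hat p_i(k):=\sum_j w_{ij}\mathbf 1\{y_j=k\}+\Big(1-\sum_jw_{ij}\Big)\pi_k .$$

The weights may use neither the labels nor the time order. That is, permuting the observations permutes the rows and columns of $(w_{ij})$ accordingly. To allow random tie breaking or resampling, attach independent uniform variables to the observations and condition on any further seed.

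This class contains nearest neighbors in any metric, kernel classifiers, and trees and forests whose splits ignore the labels. The metric may be learned from the pooled data.

For $\eta\in(0,1)$ let $\log_\eta(x):=\log((1-\eta)x+\eta)$. The *gain* of $\alpha$ is

$$G(\alpha):=\sum_{i=1}^n\log_\eta\big(\hat p_i(y_i)/\pi_{y_i}\big).$$

This is $n$ times the statistic (2.5) of Londschien (2019), with the modified logarithm used there. For a class $\mathcal A\ni\alpha^0$ of segmentations, the estimator (2.8) of the thesis becomes

$$\hat\alpha\in\operatorname*{arg\,max}_{\alpha\in\mathcal A}\;G(\alpha)-\gamma\,q(\alpha).\tag{2.1}$$

# 3 Calibration of the Gain

## 3.1 Theoretical Results

**Theorem 1.** *Let $Y_1,\dots,Y_n$ be independent random elements of arbitrary measurable spaces. Let*

$$\ell_i:=\sum_{j\neq i}g_{ij}(Y_i,Y_j)$$

*with measurable $g_{ij}\geqslant0$, and suppose that $\mathbb E[\ell_i\mid (Y_j)_{j\ne i}]\leqslant1$ for every $i$. Then*

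$$\mathbb E\Big[\prod_{i=1}^n\ell_i^{1/12}\Big]\leqslant1 .$$

Nothing limits the size of the $g_{ij}$ or the number of factors that one variable can influence. For instance, let the $Y_i$ be i.i.d. with density $f$. Let $\hat f_{-i}$ be the leave-one-out kernel density estimate, with any non-negative kernel and any deterministic bandwidth. By Markov's inequality, in every dimension,

$$\mathbb P\Big(\sum_{i=1}^n\log\frac{\hat f_{-i}(Y_i)}{f(Y_i)}\geqslant t\Big)\leqslant e^{-t/12}.$$

This bounds the window statistics of Liang and Veeravalli (2023) without their moment condition, though not with their leading constant.

For classification, let the $Y_i$ be independent labels in $\{1,\dots,K\}$ with laws $\mu_i$. Take constants $c_i(k),w_{ij}\geqslant0$ with $w_{ii}=0$ and $\sum_kc_i(k)+\sum_jw_{ij}=1$, and put

$$r_i(k):=c_i(k)+\sum_jw_{ij}\mathbf 1\{Y_j=k\},\qquad \ell_i:=\frac{r_i(Y_i)}{\mu_i(Y_i)}.\tag{3.1}$$

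Theorem 1 applies, since the term $c_i(Y_i)/\mu_i(Y_i)$ can be included in any one $g_{ij}$.

We call $(w_{ij})$ *interval weights* if the indices can be ordered so that the following holds: for each $i$ there is an interval $I_i\ni i$ such that $w_{ij}$ is constant for $j\in I_i\setminus\{i\}$ and zero elsewhere. Leave-one-out frequencies in the leaves of a single tree are of this form in any dimension. So are $k$-nearest neighbor weights for a real-valued feature without ties, for any $k$.

**Theorem 2.** *For interval weights, the ratios (3.1) satisfy $\mathbb E\big[\prod_i\ell_i^{1/2}\big]\leqslant1$. This fails for every exponent larger than $1/2$.*

From now on $\Gamma:=12$. If the classifier always produces interval weights, all statements also hold with $\Gamma:=2$.

## 3.2 Model Selection

Lemma 1 of Londschien (2019) implies that, for the Bayes classifier, superfluous change points add nothing to the expected gain. The following is a counterpart for the observed gain of a fitted classifier.

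**Theorem 3.** *For every local averaging classifier and every $\alpha\supseteq\alpha^0$,*

$$\mathbb E\exp\Big(\frac{G(\alpha)-G(\alpha^0)}{\Gamma}\Big)\leqslant(2n)^{(q(\alpha)-q^0)/2}.\tag{3.2}$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$, all $\alpha\supsetneq\alpha^0$ simultaneously satisfy*

$$G(\alpha)-G(\alpha^0)<\big(q(\alpha)-q^0\big)\,\Gamma\log\big(3n^{3/2}/\delta\big).$$

In particular, take $\gamma=\Gamma\log(3n^{3/2}/\delta)$ in (2.1). On i.i.d. data, the estimator then reports a change with probability at most $\delta$. To choose among $J$ classifiers, even by their gains, replace $\delta$ by $\delta/J$.

Theorem 3 also calibrates searches over subintervals. Let $G^{(u,v]}(s)$ be the gain of the split $s$, computed from the observations in $(u,v]$ alone. If this interval contains no change, (3.2) gives

$$\mathbb P\big(G^{(u,v]}(s)\geqslant t\big)\leqslant\sqrt{2n}\,e^{-t/\Gamma}.$$

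There are at most $n^3/6$ triples $u<s<v$. Hence, with probability at least $1-\delta$, every interval with a gain above $\Gamma\log(n^{7/2}/\delta)$ contains a true change point.

It does not matter how the interval and the split were found, provided the gain is evaluated with the classifier fitted at that split. This supplies a threshold for the narrowest-over-threshold selection of Baranowski et al. (2019), the lack of which is noted in Section 3.5 of the thesis.

## 3.3 Multiple Change Points

Let $\bar f:=\frac1n\sum_if_i$, and define

$$G^*:=\sum_{i=1}^n\log\frac{f_i(X_i)}{\bar f(X_i)},\qquad R:=G^*-G(\alpha^0).$$

Thus $G^*$ is the gain of the Bayes classifier at $\alpha^0$, with the ordinary logarithm. The random variable $R$ is the regret of the fitted classifier on this one labeling.

Let $f_{\alpha,i}$ be the average of the $f_j$ over the segment of $\alpha$ containing $i$. With the squared Hellinger distance $h^2(f,g):=1-\int\sqrt{fg}$, put

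$$H(\alpha):=\sum_{i=1}^nh^2(f_i,f_{\alpha,i}),\qquad \beta:=(\Gamma+2)\log\big(3n^{3/2}/\delta\big).$$

**Theorem 4.** *For every local averaging classifier, with probability at least $1-\delta$, all segmentations $\alpha$ satisfy*

$$G(\alpha)+2H(\alpha)\leqslant G^*+\big(q(\alpha)+q^0\big)\beta.\tag{3.3}$$

*On this event the estimator (2.1) has the following properties.*

*(a) If $\gamma=2\beta$, then $2H(\hat\alpha)+\beta\,q(\hat\alpha)\leqslant R+3q^0\beta$.*

*(b) Suppose that $q^0\geqslant1$, that all true segments have length at least $2\Delta$ for an integer $\Delta$, and that neighboring segments have squared Hellinger distance at least $\rho>0$. If $R+(2q^0+1)\beta<\gamma\leqslant\Delta\rho/2$, then*

$$q(\hat\alpha)=q^0\qquad\text{and}\qquad\sum_{k=1}^{q^0}|\hat\alpha_k-\alpha^0_k|\leqslant\frac{R+2q^0\beta}{\rho}.$$

The penalty in (a) is universal, while the one in (b) must exceed the regret. Since $\log_\eta$ is $1/\eta$-Lipschitz, the predictions at $\alpha^0$ satisfy

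$$\frac Rn\leqslant\log\frac1{1-\eta}+\frac1{\eta}\cdot\frac1n\sum_{i=1}^n\Big|\frac{f_i(X_i)}{\bar f(X_i)}-\frac{\hat p_i(y_i)}{\pi_{y_i}}\Big| .$$

Suppose that the last average tends to zero in probability, with fixed segment distributions and proportions. If $\eta$ and $\gamma/n$ tend to zero slowly enough, part (b) gives consistency for both the number and the relative locations of the change points. The guarantee of Londschien et al. (2023) concerns their faster search algorithm. It assumes a single change point and uniformly consistent predictions.

# 4 Examples

**Finitely many values.** Let the observations take $m$ values, average over equal observations, and set $\eta=1/n$. Let $N_{xk}$ count the value $x$ in the $k$-th true segment, and let $N_x:=\sum_kN_{xk}$. Then $G^*\leqslant\sum_{x,k}N_{xk}\log(N_{xk}/(N_x\pi_k))$.

Compare this sum with $G(\alpha^0)$ term by term. A pair with $N_{xk}=1$ loses at most $2\log n$. A pair with $N_{xk}\geqslant2$ loses at most $2\log2-N_{xk}\log(1-\eta)$. Hence $R\leqslant2(m(q^0+1)+1)\log n$. Theorem 4(a) therefore gives the parametric rate up to a logarithm, with a penalty that does not involve $m$.

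**A root is needed.** Take two observations from an everywhere positive density $f$ on $\mathbb R$, and a Gaussian kernel $\kappa$. The product of the two leave-one-out density ratios has expectation $\iint\kappa(x-x')^2\,dx\,dx'=\infty$.

**The exponent $1/2$ fails in Theorem 1.** For three independent fair signs, let $g_{ij}=\mathbf 1\{Y_i\ne Y_j\}$. Then $\ell_1\ell_2\ell_3=2$ with probability $3/4$, and $\frac34\sqrt2>1$. These predictions are not of the form (3.1).

**Out-of-bag evaluation alone is not enough.** Split at $n/2$ and let $d<n$ be odd. On each subsample of size $d$, predict the rarer class. For observation $i$, average over all subsamples that omit $i$. This reverses the known class imbalance bias of out-of-bag predictions (Janitza and Hornung, 2018).

The other labels consist of $n-2$ balanced ones and one extra label of the opposite class. Conditioning on whether the extra label is drawn gives $2\hat p_i(y_i)=1+\theta d/(n-1)$, where $\theta$ is the probability that $d-1$ draws from the balanced labels are balanced. With $a_m:=2^{-m}\binom m{m/2}$, which decreases along even $m$,

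$$\theta=\frac{a_{d-1}\,a_{n-1-d}}{a_{n-2}}\geqslant a_{d-1}\geqslant\frac1{\sqrt{2d}}.$$

Since $\log(1+x)\geqslant x\log 2$ on $[0,1]$, the gain is at least $(1-\eta)\sqrt d/3$ on every data set. No logarithmic threshold can therefore hold for all bagged classifiers.

# 5 Conclusion

For local averaging classifiers, the leave-one-out gain obeys the tail bound of a log-likelihood ratio up to a universal factor. Leaving one observation out already pays for the complexity of the classifier, so the threshold depends only on the sample size and the level.

We have not determined the best factor for general weights in (3.1); it lies between $2$ and $12$. The threshold is a worst-case bound, and an exact permutation test can be considerably more powerful when it is affordable. Our results do not cover forests whose splits are chosen from the labels. By the last example, a result for them would have to use the splitting rule.

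# A Proofs

We first prove Theorem 1 for linear predictions of fair signs. We then reduce the general case to this one by repeatedly doubling the sample. The ingredients are standard: the smallest-last ordering (Matula and Beck, 1983), the entropy chain rule with Pinsker's inequality (as in Marton, 1986), symmetrization, and the tensor power trick.

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_n$ be independent fair signs. Let $B=(b_{ij})$ be a real matrix with $b_{ii}=0$ and $\sum_j|b_{ij}|\leqslant1$ for all $i$. Then*

$$\mathbb E\prod_i\big(1+\sigma_i(B\sigma)_i\big)^{1/6}\leqslant1.$$

*Proof.* Every non-empty index set $V$ contains some $j$ with $\sum_{i\in V}|b_{ij}|\leqslant1$, since these column sums average to at most one. Place such a $j$ last, remove it, and repeat. After relabeling, $\sum_{i<j}|b_{ij}|\leqslant1$ for all $j$.

Let $U=(u_{ij})$ be the strictly upper triangular part of $B$. Its absolute row and column sums are at most one. Hence $\sum_iu_{ij}^2\leqslant1$ for each $j$, and by Cauchy–Schwarz $|Uv|\leqslant|v|$ in the Euclidean norm.

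For $-1<s\leqslant1$,

$$s-\log(1+s)=s^2\int_0^1\frac{t}{1+ts}\,dt\geqslant(1-\log2)s^2\geqslant\tfrac3{10}s^2 .$$

Put $z:=B\sigma$ and $F:=\sum_i(\sigma_iz_i-\frac3{10}z_i^2)$. It suffices to show that $\mathbb Ee^{F/6}\leqslant1$.

Let $\mathbb Q$ have density proportional to $e^{F/6}$ with respect to the uniform law $\mathbb P$. Let $\mathcal F_i$ be generated by $\sigma_1,\dots,\sigma_i$. For random vectors write $\langle v,v'\rangle:=\mathbb E_{\mathbb Q}\sum_iv_iv_i'$, with norm $\|\cdot\|$. Define

$$m_i:=\mathbb E_{\mathbb Q}[\sigma_i\mid\mathcal F_{i-1}],\qquad \xi_i:=\sigma_i-m_i,\qquad M:=\|m\|.$$

The $\xi_i$ are orthogonal, and $\mathbb E_{\mathbb Q}\xi_i^2=1-\mathbb E_{\mathbb Q}m_i^2$. By the chain rule and Pinsker's inequality,

$$\log\mathbb Ee^{F/6}=\tfrac16\mathbb E_{\mathbb Q}F-D_{KL}(\mathbb Q\,\|\,\mathbb P)\leqslant\tfrac16\mathbb E_{\mathbb Q}F-\tfrac12M^2.\tag{A.1}$$

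Let $z_i^-:=\mathbb E_{\mathbb Q}[z_i\mid\mathcal F_{i-1}]$ and $z_i^+:=z_i-\mathbb E_{\mathbb Q}[z_i\mid\mathcal F_i]$. Put $x:=\|z^-\|$ and $y:=\|z^+\|$, so that $\|z\|^2\geqslant x^2+y^2$.

The expectation $\mathbb E_{\mathbb Q}[\xi_i\sigma_j]$ vanishes for $j<i$ and equals $\mathbb E_{\mathbb Q}[\xi_im_j]$ for $j>i$. Since $b_{ii}=0$,

$$\langle\sigma,z\rangle=\langle m,z^-\rangle+\langle U^{\top}\xi,m\rangle\leqslant Mx+M\Big(\sum_{i,j}u_{ij}^2\Big)^{1/2}.\tag{A.2}$$

To bound the last sum, observe that

$$z_i^+-(U\xi)_i=(Um)_i-\mathbb E_{\mathbb Q}[(Um)_i\mid\mathcal F_i].$$

Thus $\|U\xi\|\leqslant y+\|Um\|\leqslant y+M$. On the other hand,

$$\|U\xi\|^2=\sum_{i,j}u_{ij}^2\big(1-\mathbb E_{\mathbb Q}m_j^2\big)\geqslant\sum_{i,j}u_{ij}^2-M^2 .$$

It follows that $\sum_{i,j}u_{ij}^2\leqslant(y+M)^2+M^2$. Insert this in (A.2), and use $M\sqrt T\leqslant\frac32M^2+\frac16T$ and $Mx-\frac3{10}x^2\leqslant\frac56M^2$. We obtain

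$$\begin{aligned}\mathbb E_{\mathbb Q}F&\leqslant\tfrac56M^2+\tfrac32M^2+\tfrac16\big((y+M)^2+M^2\big)-\tfrac3{10}y^2\\&=\tfrac83M^2+\tfrac13My-\tfrac2{15}y^2\leqslant\tfrac{23}8M^2 .\end{aligned}$$

As $23/8<3$, the right side of (A.1) is at most zero. □

**Proof of Theorem 1.** Write $L:=\prod_i\ell_i$. In Steps 1 and 2 we assume that each $Y_i$ takes at most $K$ values, all with positive probability, and we denote its law by $\mu_i$.

*Step 1: Doubling.* Let $Y^+$ and $Y^-$ be independent copies of $Y=(Y_i)$. For $\tau\in\{+,-\}$ define

$$\bar\ell_i^{\,\tau}:=\frac12\sum_{j\ne i}\big(g_{ij}(Y_i^\tau,Y_j^+)+g_{ij}(Y_i^\tau,Y_j^-)\big),\qquad \bar L:=\prod_{i,\tau}\bar\ell_i^{\,\tau}.$$

The $2n$ variables $Y_i^\tau$, with the factors $\bar\ell_i^{\,\tau}$, again satisfy the assumptions of the theorem. We claim that

$$\big(\mathbb EL^{1/12}\big)^2\leqslant\mathbb E\bar L^{1/12}.\tag{A.3}$$

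Let $\sigma$ be a vector of independent fair signs, independent of $Y^\pm$. Then $Y':=(Y_i^{\sigma_i})_i$ and $Y'':=(Y_i^{-\sigma_i})_i$ are independent copies of $Y$. For $j\ne i$ set

$$b_{ij}^\tau:=\frac{g_{ij}(Y_i^\tau,Y_j^\tau)-g_{ij}(Y_i^\tau,Y_j^{-\tau})}{2\bar\ell_i^{\,\tau}},$$

with $0/0:=0$, and let $b^\tau_{ii}:=0$. Since $g_{ij}\geqslant0$, we have $\sum_j|b_{ij}^\tau|\leqslant1$.

Whichever of $Y'$ and $Y''$ contains $Y_i^\tau$ has $j$-th coordinate $Y_j^{\tau\sigma_i\sigma_j}$. Therefore

$$\begin{aligned}L(Y')L(Y'')&=\prod_{i,\tau}\sum_{j\ne i}g_{ij}\big(Y_i^\tau,Y_j^{\tau\sigma_i\sigma_j}\big)=\bar L\prod_{i,\tau}\Big(1+\sigma_i\sum_jb_{ij}^\tau\sigma_j\Big)\\&\leqslant\bar L\prod_i\Big(1+\sigma_i\sum_j\frac{b_{ij}^++b_{ij}^-}2\,\sigma_j\Big)^2,\end{aligned}$$

by the inequality of arithmetic and geometric means. Neither $\bar L$ nor the $b_{ij}^\tau$ depend on $\sigma$. Taking twelfth roots and applying Lemma 5 conditionally on $Y^\pm$ proves (A.3).

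*Step 2: Iteration.* After $t$ doublings there are $N=2^t$ independent copies $Y^1,\dots,Y^N$. The product of all factors is

$$L_N=\prod_{i=1}^n\prod_{a=1}^N\varphi_i(Y_i^a),\qquad\varphi_i(y):=\frac1N\sum_{b=1}^N\sum_{j\ne i}g_{ij}(y,Y_j^b).$$

By assumption, $\sum_y\mu_i(y)\varphi_i(y)\leqslant1$ for every realization. Among vectors of total mass at most one, the empirical law $\hat\mu_i$ of $Y_i^1,\dots,Y_i^N$ maximizes the likelihood of this sample. Hence

$$L_N\leqslant\prod_{i=1}^n\prod_{a=1}^N\frac{\hat\mu_i(Y_i^a)}{\mu_i(Y_i^a)} .$$

The $n$ inner products are independent. The expectation of each is a sum over the possible empirical laws $\nu$, and the term for $\nu$ is the probability that $N$ draws from $\nu$ have empirical law $\nu$. This expectation is thus at most $(N+1)^K$. By (A.3) and Jensen's inequality,

$$\big(\mathbb EL^{1/12}\big)^N\leqslant\mathbb EL_N^{1/12}\leqslant(N+1)^{nK/12}.$$

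Taking $N$-th roots and letting $N\to\infty$ gives $\mathbb EL^{1/12}\leqslant1$.

*Step 3: General spaces.* The $g_{ij}(Y_i,Y_j)$ are integrable, and each $g_{ij}$ is measurable with respect to countably many rectangles. Choose increasing finite partitions of the spaces that generate all sides of these rectangles. Let $Y_i^{(t)}$ be the cell of $Y_i$ in the $t$-th partition. By independence,

$$\ell_i^{(t)}:=\mathbb E\big[\ell_i\mid Y^{(t)}\big]=\sum_{j\ne i}\mathbb E\big[g_{ij}(Y_i,Y_j)\mid Y_i^{(t)},Y_j^{(t)}\big].$$

The tower property gives $\mathbb E[\ell_i^{(t)}\mid(Y_j^{(t)})_{j\ne i}]\leqslant1$, so the finite case applies. By martingale convergence $\ell_i^{(t)}\to\ell_i$ almost surely, and Fatou's lemma completes the proof. □

The next lemma is related to the negative dependence results of Joag-Dev and Proschan (1983). We derive it from the inequality of Fortuin et al. (1971): if a probability $\nu$ on a finite distributive lattice satisfies $\nu(s\vee s')\nu(s\wedge s')\geqslant\nu(s)\nu(s')$ for all $s,s'$, then any two increasing functions have non-negative covariance under $\nu$.

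**Lemma 6.** *Let $Y_v,\dots,Y_n$ be independent non-degenerate Bernoulli variables, and put $S_t:=\sum_{j=v+1}^tY_j$ for $v\leqslant t\leqslant n$. Let $\mathbb Q$ have density proportional to $\prod_{t=v}^n\psi_t(Y_v+S_t)$, where $\psi_t$ is positive and log-concave on $\{0,\dots,t-v+1\}$. Then $\operatorname{Cov}_{\mathbb Q}(Y_v,S_t)\leqslant0$ for every $t$.*

*Proof.* The paths $(S_t)_t$ start at zero and have increments in $\{0,1\}$. Two such paths cannot cross without meeting. At each step, their pointwise maximum and minimum therefore have the same pair of increments, and the same pair of values, as the two original paths.

So the paths form a distributive lattice, and their law under $\mathbb Q(\cdot\mid Y_v=0)$ satisfies the lattice condition with equality. Relative to this law, their law under $\mathbb Q(\cdot\mid Y_v=1)$ has density proportional to $\prod_t\psi_t(S_t+1)/\psi_t(S_t)$. By log-concavity, this is a decreasing function of the path. Hence $\mathbb E_{\mathbb Q}[S_t\mid Y_v=1]\leqslant\mathbb E_{\mathbb Q}[S_t\mid Y_v=0]$. □

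**Proof of Theorem 2.** The expectation equals the sum of $\prod_i\sqrt{\mu_i(y_i)r_i(y_i)}$ over all label vectors $y$. It is continuous in the parameters, so we may assume that all $\mu_i(k)$ and $c_i(k)$ are positive. Order the indices as in the definition of interval weights.

*Two classes.* Call the classes $0$ and $1$. Let $\mathcal F_v$ be generated by $Y_1,\dots,Y_v$, and set

$$N_v:=\mathbb E\Big[\prod_{i\leqslant v}\ell_i\;\Big|\;\mathcal F_v\Big].$$

Then $N_0=1$ and $N_n=\prod_i\ell_i$. We show that $\sqrt{N_v}$ is a supermartingale.

Condition on $\mathcal F_{v-1}$, and let $\mathbb Q$ be the law of $(Y_v,\dots,Y_n)$ reweighted by $\prod_{i<v}\ell_i/N_{v-1}$. For $i<v$, the factor $\ell_i$ is either constant or a positive affine function of $Y_v+\dots+Y_{\max I_i}$. Thus Lemma 6 applies to $\mathbb Q$. Moreover, $r_v(1)=1-r_v(0)$ is a non-decreasing affine function of $S_{\max I_v}$. For $k=0,1$ we conclude that

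$$a_k:=\mathbb E_{\mathbb Q}\big[\mathbf 1\{Y_v=k\}\,r_v(k)\big]\leqslant\mathbb Q(Y_v=k)\,\mathbb E_{\mathbb Q}r_v(k).$$

On $\{Y_v=k\}$ we have $N_v=N_{v-1}a_k/\mu_v(k)^2$. By Cauchy–Schwarz,

$$\mathbb E\big[\sqrt{N_v}\mid\mathcal F_{v-1}\big]=\sqrt{N_{v-1}}\,\big(\sqrt{a_0}+\sqrt{a_1}\big)\leqslant\sqrt{N_{v-1}} .$$

*More classes.* We use induction on $K$. Write $\ell_i=\ell_i'\ell_i''$, where $\ell_i'$ is the ratio (3.1) for the binary labels $\mathbf 1\{Y_i=K\}$. Then $\ell_i''=1$ if $Y_i=K$, and otherwise

$$\ell_i''=\frac{r_i(Y_i)/(1-r_i(K))}{\mu_i(Y_i)/(1-\mu_i(K))}.$$

Given the binary labels, each $r_i(K)$ is fixed. The $\ell_i''$ with $Y_i\ne K$ are then ratios of the form (3.1) for $K-1$ classes. Their weights arise by restricting to a subset and rescaling rows, which preserves the interval property. So $\prod_i\sqrt{\ell_i''}$ has conditional expectation at most one, and the two-class case applies to what remains.

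*Optimality.* Take two fair binary labels, $w_{12}=w_{21}=w\in(0,1]$ and $c_i(k)=(1-w)/2$. Then $\ell_1=\ell_2=1\pm w$ with equal probabilities. By strict convexity, $\mathbb E(\ell_1\ell_2)^\lambda>1$ for every $\lambda>1/2$. □

The labels of a segmentation are deterministic. The next lemma replaces them by independent ones.

**Lemma 7.** *Let $J_1,\dots,J_M$ be the segments of a segmentation containing $\alpha^0$, and let $t_i:=m$ for $i\in J_m$. Let $(T_i,Z_i)_{i=1}^n$ be i.i.d., where $\mathbb P(T_i=m)=|J_m|/n$ and, given $T_i=m$, the variable $Z_i$ has the law of the observations in $J_m$. Every function $\Phi\geqslant0$ that is symmetric in its $n$ pairs of arguments satisfies*

$$\mathbb E\,\Phi\big((t_i,X_i)_i\big)\leqslant(2n)^{(M-1)/2}\;\mathbb E\,\Phi\big((T_i,Z_i)_i\big).$$

*Proof.* Let $C$ be the event that each $m$ occurs exactly $|J_m|$ times among the $T_i$. By symmetry, the left side equals $\mathbb E[\Phi((T_i,Z_i)_i)\mid C]$.

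Revealing the counts one at a time writes $\mathbb P(C)$ as a product of $M-1$ terms $\mathbb P(\operatorname{Bin}(N,a/N)=a)$ with $0<a<N\leqslant n$. Each term is at least $\sqrt{N/(8a(N-a))}$ (Cover and Thomas, 2006, Lemma 17.5.1), and hence at least $(2n)^{-1/2}$. □

Below we write $\tilde p_i(k):=(1-\eta)\hat p_i(k)+\eta\pi_k>0$. This is a local average with weights $(1-\eta)w_{ij}$, and $G(\alpha)=\sum_i\log(\tilde p_i(y_i)/\pi_{y_i})$. With the $\pi_k$ held fixed, the gain is a symmetric function of the labeled observations. We can therefore also evaluate it on $(T_i,Z_i)_i$.

**Proof of Theorem 3.** Apply Lemma 7 to the segments of $\alpha$. Let $A_i$ be the set of labels whose segments lie in the same true segment as $J_{T_i}$. The prediction for a true segment is the sum of the predictions for its parts. On $(T_i,Z_i)_i$ we thus have

$$G(\alpha)-G(\alpha^0)=\sum_i\log\frac{\tilde p_i(T_i)/\tilde p_i(A_i)}{\pi_{T_i}/\pi(A_i)},$$

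where $\tilde p_i(A_i)$ and $\pi(A_i)$ denote sums over $A_i$.

Condition on $(Z_i,A_i)_i$. The $T_i$ are then independent, with probabilities $\pi_k/\pi(A_i)$ for $k\in A_i$. The weights and the $\tilde p_i(A_i)$ are fixed. The ratios in the display are of the form (3.1), with weights

$$(1-\eta)\,w_{ij}\,\mathbf 1\{A_i=A_j\}/\tilde p_i(A_i).$$

If the $w_{ij}$ are interval weights, so are these: group the indices by $A_i$ and keep their order within each group. Theorem 1 or 2 bounds the conditional expectation of $\exp((G(\alpha)-G(\alpha^0))/\Gamma)$ by one.

The last bound holds conditionally on $(A_i)_i$, so we may sharpen the factor in Lemma 7. First condition on the event that each true segment receives its correct count, which is determined by $(A_i)_i$. Given this event, the probability of $C$ is a product of only $q(\alpha)-q^0$ binomial terms of the same form, one for each additional change point. This proves (3.2).

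Put $x:=\sqrt2\,\delta/3$. By Markov's inequality, a fixed $\alpha$ with $j\geqslant1$ additional change points violates the second claim with probability at most $(x/n)^j$. There are at most $n^j/j!$ such segmentations, and $\sum_{j\geqslant1}x^j/j!\leqslant xe^x\leqslant\delta$. □

**Proof of Theorem 4.** We combine Theorems 1 and 2 with the Hellinger affinity argument of Barron and Cover (1991). Fix $\alpha$, write $q:=q(\alpha)$, and let

$$G^*(\alpha):=\sum_i\log\frac{f_{\alpha,i}(X_i)}{\bar f(X_i)},\qquad V:=G(\alpha)-G^*(\alpha),\qquad W:=G^*(\alpha)-G^*+2H(\alpha).$$

Apply Lemma 7 to $\alpha\cup\alpha^0$, which has at most $q+q^0+1$ segments. Let $Y_i$ be the label of the segment of $\alpha$ containing $J_{T_i}$. Given $(Z_i)_i$, the weights are fixed and the $Y_i$ are independent. Their laws are $\mu_i(k)=\pi_kf_{\alpha,\alpha_k}(Z_i)/\bar f(Z_i)$, and $V$ becomes $\sum_i\log(\tilde p_i(Y_i)/\mu_i(Y_i))$. Theorem 1 or 2 and Lemma 7 give

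$$\mathbb Ee^{V/\Gamma}\leqslant(2n)^{(q+q^0)/2}.$$

By independence of the $X_i$,

$$\mathbb Ee^{W/2}=e^{H(\alpha)}\prod_i\big(1-h^2(f_i,f_{\alpha,i})\big)\leqslant1.$$

Hölder's inequality now yields $\mathbb Ee^{(V+W)/(\Gamma+2)}\leqslant(2n)^{(q+q^0)/2}$. With $x=\sqrt2\,\delta/3$ as before, (3.3) fails for this $\alpha$ with probability at most $(x/n)^{q+q^0}$. If $q=q^0=0$, both sides of (3.3) vanish. The sum of the bounds over all other cases is at most $xe^x\leqslant\delta$.

Now assume (3.3), and put $E:=R+2q^0\beta$. Taking $\alpha=\alpha^0$ shows that $E\geqslant0$. The definition of $\hat\alpha$ gives $G(\hat\alpha)\geqslant G(\alpha^0)+\gamma(q(\hat\alpha)-q^0)$. Together with (3.3) for $\hat\alpha$, this gives

$$2H(\hat\alpha)+(\gamma-\beta)\big(q(\hat\alpha)-q^0\big)\leqslant E.\tag{A.4}$$

Part (a) is the case $\gamma=2\beta$.

In part (b) we have $\gamma-\beta>E$, so (A.4) implies $q(\hat\alpha)\leqslant q^0$. For $1\leqslant k\leqslant q^0$, let $d_k$ be the distance from $\alpha_k^0$ to $\hat\alpha$, truncated at $\Delta$. The windows $(\alpha_k^0-d_k,\alpha_k^0+d_k]$ are disjoint, and each lies in one segment of $\hat\alpha$.

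In each window, pair the indices on the left of $\alpha_k^0$ with those on the right. By the triangle inequality for $h$, every pair contributes at least $\rho/2$ to $H(\hat\alpha)$. Hence

$$2H(\hat\alpha)\geqslant\rho\sum_kd_k .$$

Suppose that $q(\hat\alpha)=q^0-j$ with $j\geqslant1$. The open $\Delta$-neighborhoods of the true change points are disjoint and contain neither $0$ nor $n$, so at least $j$ of the $d_k$ equal $\Delta$. Then (A.4) gives $j(\Delta\rho-\gamma+\beta)\leqslant E$. This contradicts $\Delta\rho-\gamma\geqslant\gamma>E$.

Thus $q(\hat\alpha)=q^0$ and $\sum_kd_k\leqslant E/\rho<\Delta$. Each neighborhood therefore contains exactly one estimated change point, and $d_k=|\hat\alpha_k-\alpha_k^0|$. □
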